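# Stability of local selection for particle filtering on a ring: every strongly mixing model has a sufficient window, but no window suffices for all of them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local selection is a substitute for resampling, designed for parallel hardware. Each of $M$ particles on a ring chooses its parent within a window of $r$ consecutive particles, and no correcting weights are kept. We study whether it inherits the long-run stability of global resampling, for cost-reference particle filters with zero memory factor and under the standard strong mixing conditions. We first prove that, from an i.i.d. start, the error with respect to the ideal filter is $O(M^{-1/2}+r^{-1})$ uniformly in time. We also prove that any initial configuration is forgotten in $O(\log M)$ steps once $r$ exceeds a threshold that depends only on the mixing constant. We then show that no threshold works for all models. For every $r\ge2$, local selection on a suitable finite model, with a strictly positive propagation matrix and periodic observations, simulates any given one-dimensional cellular automaton with arbitrarily small local error probability. Combined with Gács's theorem on reliable automata, this yields a strongly mixing model in which the mean estimates from two specially prepared initial configurations still differ by $1/4$ at times proportional to $M$. For at least one of these configurations, the algorithm does not converge uniformly in time to any limit.

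*Keywords:* Sequential Monte Carlo; Particle filtering; Local selection; Filter stability; Probabilistic cellular automata

## 1. Introduction

Particle filters estimate the state of a dynamical system by repeatedly propagating a population of samples and selecting those that agree best with the observations [1,2]. Propagation is easy to distribute over many processors. Conventional selection is not, because it involves the whole population.

Working within the cost-reference particle filtering (CRPF) methodology of [3], Míguez [4] studied a very economical remedy called local selection. The particles are placed on a ring, and each one either survives or is replaced by its left neighbor, according to their costs. The analysis in [4] concerns the effect of one selection step on the mean risk. A filter has to run indefinitely, however. To replace resampling, local selection must keep its errors bounded over time and must recover from a bad population.

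Both properties hold for global resampling under strong mixing conditions. The ideal filter forgets its initial law exponentially fast, and the particle error is $O(M^{-1/2})$ uniformly in time [2]. Karjalainen, Lee, Singh and Vihola [5] proved that the particle system itself forgets its initial configuration in $O(\log M)$ steps.

The theory for restricted interaction deals mainly with algorithms that compensate for the restriction by carrying weights [6]. These converge uniformly in time when the weights are controlled [6,7] or the network has a large spectral gap [8]. On a ring they can fail to attain the Monte Carlo rate uniformly in time, because the weights degenerate [9]. Unweighted averages of independent groups of particles are biased but stable [10]. None of these results covers local selection, which has overlapping groups and no weights that could degenerate. It lies between independent groups and global resampling, so one might expect it to be stable too. We show that this is true for wide enough windows and false in general.

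Section 2 describes the algorithm. In Section 3 we prove a time-uniform error bound, and we extend the forgetting theorem of [5] from a window of size $M$ to a window of constant size. Section 4 contains the main results. We show that local selection with any fixed window can simulate an arbitrary cellular automaton, and we deduce that it can fail to forget on a strongly mixing model. To our knowledge, this kind of instability has not been established before for a particle filter. Conclusions are drawn in Section 5, and the proofs are collected in three appendices.

## 2. Particle filtering with local selection

### 2.1. Algorithm

The state space $\mathcal X$ is a Borel subset of a Euclidean space, possibly finite. We are given observations $y_0,y_1,\dots$, an incremental cost $\triangle C(x,y)\ge0$ and propagation kernels $K_t$. We also fix a nonincreasing generating function $\mu$ that does not depend on the population. The memory factor is zero and the risk of a particle is its current cost, as in the derivation of the bootstrap filter in [4]. Selection is therefore driven by

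$$G_t(x)=\mu\big(\triangle C(x,y_t)\big).$$

The algorithm is shown in Table 1. The case $r=2$ is the local selection of [4], and $r=M$ is global multinomial selection.

**Table 1.** Local selection with window $r$, for $1\le r\le M$ (indices modulo $M$)

| Step | Operation, performed independently for $i=1,\dots,M$ |
|---|---|
| Selection | Draw $j\in\{i-r+1,\dots,i\}$ with probability proportional to $G_t(x_t^{(j)})$. |
| Propagation | Draw $x_{t+1}^{(i)}\sim K_t(x_t^{(j)},\cdot)$. |

We write $\eta(f)=\int f\,d\eta$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Estimates are computed from $\pi_t^M=M^{-1}\sum_i\delta_{x_t^{(i)}}$.

### 2.2. Problem statement

The ideal filter is the sequence $\pi_{t+1}=\Phi_t(\pi_t)$, where

$$\Phi_t(\eta)(f)=\frac{\eta(G_tK_tf)}{\eta(G_t)}. \tag{1}$$

When $G_t$ is a likelihood and $K_t$ is the transition kernel of the state, $\pi_t$ is the Bayesian predictive distribution. A model is *strongly mixing* if the following conditions hold for some $\varepsilon\in(0,1)$ and all $t$.

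- **(A1)** After multiplication by a constant, $\varepsilon\le G_t\le1$.
- **(A2)** $K_t(x,dz)=p_t(z|x)\,\nu_t(dz)$, where $\nu_t$ is a probability measure and $\varepsilon\le p_t\le1/\varepsilon$.

Following [5], let $\beta_M(t)$ be the supremum, over pairs of deterministic initial configurations, of the total variation distance between the two resulting laws of $(x_t^{(1)},\dots,x_t^{(M)})$. It is nonincreasing in $t$. Under (A2) we have $\beta_M(t)\le(1-\varepsilon^M)^t$, so a ring of fixed size always forgets eventually. The question is what remains of this property as $M$ grows.

## 3. Selection over wide windows

**Theorem 1.** *Assume (A1) and (A2). There are positive constants $C,c,r_0$, depending only on $\varepsilon$, with the following properties for all measurable $f$ with $|f|\le1$.*

*(a) If $1\le r\le M$ and the initial particles are i.i.d. with law $\pi_0$, then*

$$\sup_{t\ge0}\big\|\pi_t^M(f)-\pi_t(f)\big\|_2\le C\Big(\frac1{\sqrt M}+\frac1r\Big). \tag{2}$$

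*(b) If $r_0\le r\le M$, then $\beta_M(t)\le Me^{-ct}$. Moreover, the expectations of $\pi_t^M(f)$ under any two initial configurations differ by at most $2r^{1/5}e^{-ct}$.*

The proof is given in Appendix A.

A window of size $\sqrt M$ thus gives the usual Monte Carlo rate. The two terms in (2) have the same orders as for independent groups of size $r$ [10].

The proof of (b) borrows from [5] the use of the Hellinger distance to couple many particles at once. On a ring, a coupling that succeeds with constant probability is not enough, since a disagreement in one window can spread to others. We therefore precede it with a coupling of individual particles, which makes the failure probability polynomially small in $r$.

## 4. Selection over a fixed window

In hardware the window is fixed before the model is known. From now on we fix any $r\ge2$ and any generating function such that

- **(A3)** $\mu>0$ on $[0,\infty)$, and $\mu(z)\to0$ as $z\to\infty$.

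A *finite periodic model* consists of a finite set $\mathcal X$, a single propagation matrix $K$ with all entries positive, a cost $\triangle C$, and the observations $y_t=t\bmod T$ for some $T$. Every such model satisfies (A1) and (A2).

### 4.1. Simulation of cellular automata

We first run Table 1 with particles indexed by $\mathbb Z$. This describes a large ring locally, because $x_t^{(i)}$ only involves the indices $i-(r-1)t,\dots,i$.

**Theorem 2.** *Let $r\ge2$, assume (A3), and let $\Gamma$ be a finite alphabet. For every large enough $n$ there are integers $\tau,R=O(n^{11})$, depending only on $r$, $\Gamma$ and $n$, with the following property.*

*For every periodic sequence of rules $F_1,F_2,\dots:\Gamma^3\to\Gamma$, there are a finite periodic model and decoded symbols $\sigma_s(i)\in\Gamma$, for $s\ge0$ and $i\in\mathbb Z$, such that:*

*(a) $\sigma_s(i)$ is a function, the same for all $i$, of the particles $x_{2\tau s}^{(j)}$ with $|j-i-(r-1)\tau s|\le R$.*

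*(b) Every element of $\Gamma^{\mathbb Z}$ equals $\sigma_0$ for some initial configuration.*

*(c) Say that there is an error at $(i,s)$ if*

$$\sigma_s(i)\ne F_s\big(\sigma_{s-1}(i-1),\sigma_{s-1}(i),\sigma_{s-1}(i+1)\big).$$

*For every initial configuration, every $s\ge1$, and every finite $B\subset\mathbb Z$ whose points are more than $2R$ apart,*

$$\mathbb P\big(\text{error at }(i,s)\text{ for all }i\in B\ \big|\ \text{particles up to time }2\tau(s-1)\big)\le2^{-n|B|/2}. \tag{3}$$

The proof is given in Appendix B.

The difficulty is that a particle has a single parent. It never reads the state of a neighbor, it does not know its index, and it cannot tell whether it has just been copied.

Our construction computes with *runs*, that is, maximal intervals of identical particles. A run can learn its own length, because a favorable mutation appears in it at a rate that depends on that length. It can change the length of a neighbor by briefly lowering its own cost. These two operations form a communication channel.

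The runs also have to be repaired, since a positive propagation matrix eventually damages every pattern. This is why (3) is proved conditionally on an arbitrary past.

### 4.2. Application: a filter that does not forget

We use the following result as a black box, as was done for a different purpose in [12].

**Gács's theorem** [11, Section 2.5]. *There are a finite set $S$, a rule $\mathrm{Tr}:S^3\to S$, a map $\mathrm{bit}:S\to\{0,1\}$, a number $\varepsilon_0\in(0,1)$ and configurations $\xi^0,\xi^1\in S^{\mathbb Z}$ with the following property. Let $(\eta_m)_{m\ge0}$ be a random sequence in $S^{\mathbb Z}$ with $\eta_0=\xi^b$. Suppose that, for all $m\ge1$ and all finite $B\subset\mathbb Z$,*

$$\mathbb P\big(\eta_m(j)\ne\mathrm{Tr}(\eta_{m-1}(j-1),\eta_{m-1}(j),\eta_{m-1}(j+1))\ \ \forall j\in B\ \big|\ \eta_0,\dots,\eta_{m-1}\big)\le\varepsilon_0^{|B|}. \tag{4}$$

*Then $\mathbb P(\mathrm{bit}(\eta_m(j))=b)>2/3$ for all $m$ and $j$.*

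**Theorem 3.** *Let $r\ge2$ and assume (A3). There are a finite periodic model with period $T$, a function $f:\mathcal X\to[0,1]$ and two infinite sequences in $\mathcal X$, labeled $b=0,1$, with the following property. Let $\mathbb E^b$ refer to the ring initialized with the first $M$ terms of sequence $b$. For all large $M$ and every multiple $t$ of $T$ with $t\le M/(20r)$,*

$$\mathbb E^1\big[\pi_t^M(f)\big]-\mathbb E^0\big[\pi_t^M(f)\big]\ge\frac14. \tag{5}$$

*Consequently:*

*(a) $\beta_M(t)\ge1/4$ for all large $M$ and all $t\le M/(20r)-T$.*

*(b) For at least one value of $b$, there is no real sequence $(u_t)$ such that $\sup_t\mathbb E^b|\pi_t^M(f)-u_t|\to0$ as $M\to\infty$.*

The proof is given in Appendix C.

On the same model, the ideal filter forgets exponentially fast. Global selection, selection over any sufficiently wide window, and selection within disjoint groups of size $r$ all forget in $O(\log M)$ steps, by Theorem 1 and [5]. The failure is thus caused by the overlap of small windows. It is not a matter of bias, since part (b) excludes every possible limit, whether or not it is the ideal filter.

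The example also has a Bayesian reading. Multiply $\mu(\triangle C(x,y))$ by a small constant and assign the remaining probability to one extra observation symbol. The result is the likelihood of a finite hidden Markov model with positive transition and emission probabilities, evaluated along one particular observation sequence.

## 5. Conclusions

With zero memory factor and under strong mixing, local selection has a time-uniform error of order $M^{-1/2}+r^{-1}$ from an i.i.d. start. It forgets in logarithmic time once the window exceeds a constant determined by the mixing bounds. No window achieves this for all strongly mixing models, because selection and independent propagation are already enough for fault-tolerant computation. Any general forgetting theorem for the pairwise scheme of [4] that is uniform in $M$ must therefore assume more than strong mixing.

Theorem 3 is a worst-case statement. Its state space is very large, its observations are periodic, and its initial configurations are prepared rather than drawn independently. We do not claim that the phenomenon occurs in ordinary tracking models. We also leave open the growth of the smallest admissible $r_0$ as $\varepsilon\to0$, and the case of a positive memory factor.

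## Appendix A. Proof of Theorem 1

Here $C$ denotes constants that depend only on $\varepsilon$, and $\rho=1-\varepsilon^2$. Let $m_t^{(i)}$ be the empirical measure of the window of particle $i$. Given the past, the particles $x_t^{(i)}$ are independent, with laws $q_t^{(i)}=\Phi_{t-1}(m_{t-1}^{(i)})$.

We treat both initializations together. Either $q_0^{(i)}=\pi_0$ for all $i$, and we set $\iota=0$, or the $q_0^{(i)}$ are point masses, and we set $\iota=1$.

Let $\mathbf A$ be the doubly stochastic matrix that averages a vector over each window. Put $\zeta_s^{(j)}(\varphi)=\varphi(x_s^{(j)})-q_s^{(j)}(\varphi)$. Conditional independence and the Marcinkiewicz–Zygmund inequality give

$$\big\|(\mathbf A\zeta_s(\varphi))_i\big\|_8\le Cr^{-1/2}\sup|\varphi|. \tag{A.1}$$

Let $Q_s\varphi=G_sK_s\varphi$ and $Q_{s,t}=Q_s\cdots Q_{t-1}$. For $|f|\le1$ define

$$H_{s,t}=\frac{Q_{s,t}1}{\pi_s(Q_{s,t}1)},\qquad f_{s,t}=\frac{Q_{s,t}(f-\pi_t(f))}{\pi_s(Q_{s,t}1)}.$$

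Then $\pi_s(f_{s,t})=0$, and we have the standard estimates [2, Chapter 4]

$$\varepsilon^3\le H_{s,t}\le\varepsilon^{-3},\qquad|f_{s,t}|\le2\rho^{t-s}H_{s,t}. \tag{A.2}$$

The first follows directly from (A1) and (A2). For the second, the map $f\mapsto Q_{s,t}f/Q_{s,t}1$ is a product of $t-s$ Markov kernels, each bounded below by $\varepsilon^2$ times a probability measure, and $\pi_t(f)$ is an average of the resulting function.

**Step 1: a preliminary bound.** Fix $t$ and $f$, and set $\psi_s(\eta)=\eta(f_{s,t})/\eta(H_{s,t})$. Then

$$\psi_t(\eta)=(\eta-\pi_t)(f),\qquad\psi_{s+1}\circ\Phi_s=\psi_s,\qquad|\psi_s|\le2\rho^{t-s}.$$

Write $m=m_s^{(i)}$, and let $\bar q$ be the average of the $q_s^{(j)}$ over the same window. By (A.1) and (A.2), the difference

$$\psi_s(m)-\psi_s(\bar q)=\frac{(m-\bar q)(f_{s,t})-\psi_s(\bar q)\,(m-\bar q)(H_{s,t})}{m(H_{s,t})}$$

has $L^8$ norm at most $C\rho^{t-s}r^{-1/2}$. Also, $\psi_s(\bar q)$ is a convex combination of the numbers $\psi_s(q_s^{(j)})$ in the window. These equal $\psi_{s-1}(m_{s-1}^{(j)})$ when $s\ge1$, and are bounded by $2\iota\rho^t$ when $s=0$.

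Iterating backward, $|\psi_t(m_t^{(i)})|$ is at most $2\iota\rho^t$ plus a sum over $s\le t$, whose $s$th term is the largest in absolute value of at most $(t-s+1)r$ such differences. The $L^8$ norm of a maximum of $N$ variables is at most $N^{1/8}$ times their largest norm. With the notation

$$a_{t,q}=\sup_{i,\,|f|\le1}\big\|(m_t^{(i)}-\pi_t)(f)\big\|_q,$$

we obtain $a_{t,8}\le C(\iota\rho^t+r^{-3/8})$.

**Step 2: linearization.** Since $Q_sf_{s+1,t}=\pi_s(G_s)f_{s,t}$, we have $q_{s+1}^{(j)}(f_{s+1,t})=m_s^{(j)}(f_{s,t})+e_s^{(j)}$, where

$$e_s^{(j)}=-\frac{(m_s^{(j)}-\pi_s)(f_{s,t})\,(m_s^{(j)}-\pi_s)(G_s)}{m_s^{(j)}(G_s)},\qquad\|e_s^{(j)}\|_q\le C\rho^{t-s}a_{s,2q}^2.$$

Hence, as vectors indexed by the ring,

$$(m_t-\pi_t)(f)=\mathbf A^{t+1}q_0(f_{0,t})+\sum_{s=0}^t\mathbf A^{t-s+1}\zeta_s(f_{s,t})+\sum_{s=0}^{t-1}\mathbf A^{t-s}e_s. \tag{A.3}$$

The first term is bounded by $C\iota\rho^t$. Taking $L^4$ norms and using (A.1) and Step 1 gives

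$$a_{t,4}\le C(\iota\rho^t+r^{-1/2}). \tag{A.4}$$

Each coordinate of the last sum in (A.3) therefore has $L^2$ norm at most $C(\iota\rho^t+r^{-1})$.

Now let $\iota=0$ and average (A.3) over the ring. The left side becomes $(\pi_t^M-\pi_t)(f)$. The middle sum becomes $\sum_sM^{-1}\sum_j\zeta_s^{(j)}(f_{s,t})$, whose $L^2$ norm is at most $CM^{-1/2}$. This proves (a).

**Step 3: coupling individual particles.** Run two copies from arbitrary deterministic configurations, and mark the second with a tilde. At each step, couple $q_s^{(j)}$ and $\tilde q_s^{(j)}$ maximally, independently over $j$. Let

$$d_t=\sup_{i,\,|f|\le1}\big\|(m_t^{(i)}-\tilde m_t^{(i)})(f)\big\|_2.$$

The density of $q_{s+1}^{(j)}$ with respect to $\nu_s$ is $m_s^{(j)}(G_s\,p_s(z|\cdot))/m_s^{(j)}(G_s)$. It is at least $\varepsilon$, and for every $z$

$$\big\|q_{s+1}^{(j)}(z)-\tilde q_{s+1}^{(j)}(z)\big\|_2\le Cd_s. \tag{A.5}$$

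Integrating in $z$ and using (A.4), we get $\mathbb P(x_s^{(j)}\ne\tilde x_s^{(j)})\le C(\rho^s+r^{-1/2})$. The variables $\zeta_s^{(j)}(\varphi)-\tilde\zeta_s^{(j)}(\varphi)$ are conditionally independent and centered, so

$$\big\|(\mathbf A\zeta_s(\varphi)-\mathbf A\tilde\zeta_s(\varphi))_i\big\|_2\le Cr^{-1/2}(\rho^{s/2}+r^{-1/4})\sup|\varphi|.$$

Subtracting the two versions of (A.3) now gives

$$d_t\le C(\rho^{t/2}+r^{-3/4}). \tag{A.6}$$

**Step 4: coupling blocks.** Let $r\ge2$, and let $k$ be the least integer with $\rho^{(k-1)/2}\le r^{-3/4}$. Then $k\le C\log r$. Partition the ring into arcs, called blocks, with lengths in $[r,2r)$.

Use the coupling of Step 3 up to time $k-1$. At time $k$, couple the two product laws on each block maximally, independently over blocks. By the Hellinger bound for product measures, the squared total variation distance on a block $B$ is at most

$$\sum_{j\in B}\int\Big(\sqrt{q_k^{(j)}}-\sqrt{\tilde q_k^{(j)}}\Big)^2d\nu_{k-1}\le\frac1{4\varepsilon}\sum_{j\in B}\int\big(q_k^{(j)}-\tilde q_k^{(j)}\big)^2d\nu_{k-1}.$$

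By (A.5) and (A.6), the expectation of this is at most $Cr^{-1/2}$. Whatever the initial configurations, the copies therefore disagree on $B$ at time $k$ with probability at most $Cr^{-1/4}$. If they agree initially on $B$ and on the $k$ blocks to its left, they agree on $B$ at time $k$ almost surely.

Repeat this procedure, and let $\delta_m$ be the largest probability of disagreement on a block after $m$ repetitions. For $r\ge r_0(\varepsilon)$,

$$\delta_{m+1}\le C(k+1)r^{-1/4}\delta_m\le r^{-1/5}\delta_m.$$

Given $t$, start the repetitions at time $t-k\lfloor t/k\rfloor$. Each block then disagrees at time $t$ with probability at most $r^{-\lfloor t/k\rfloor/5}\le r^{1/5}e^{-ct}$. This gives the bound on expectations in (b). A union bound over at most $M/r$ blocks gives the bound on $\beta_M(t)$. □

## Appendix B. Proof of Theorem 2

Put $h=r-1$ and $w=4h+1$. Implied constants depend only on $r$ and $\Gamma$. We first work with *programs*. A program acts on configurations $z=(z_i)_{i\in\mathbb Z}$ over finite alphabets, and is a finite list of instructions of two kinds.

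- A *selection* with respect to a total order replaces every $z_i$ by $\max\{z_j:|j-i|\le h\}$.
- A *mutation* applies one Markov kernel, possibly deterministic and possibly into another alphabet, independently at every site.

Mutations allow a site to append, erase and process data in its own state. A *run* is a maximal interval, possibly infinite, on which a configuration is constant. When states are pairs $(a,u)$, an *$a$-run* is a run of the first component. Section B.3 converts programs into instances of Table 1.

The closing operator used below comes from mathematical morphology [13]. Locally distinct names are a standard device in distributed computing [14].

### B.1. Four subroutines

**Lemma B.1 (broadcast).** *Suppose that all $a$-runs have length at least $2h+1$. There are two selections that leave $a$ unchanged and replace $u_i$ by the maximum of $u_l$ over the sites $l$ in the $a$-run of $i$ with $|l-i|\le2h$.*

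*Proof.* Select with the lexicographic order. Then select again with the order on $a$ reversed and the order on $u$ unchanged.

The second selection at $i$ compares the lexicographic maxima of the intervals $W\ni i$ of length $2h+1$. Their first components are at least $a_i$, with equality when $W$ lies in the $a$-run $I$ of $i$. So $a_i$ is unchanged.

Each $W$ meets at most two $a$-runs. Hence, if the first component of its maximum is $a_i$, the second is $\max_{W\cap I}u$. The intervals $W\subset I$ containing $i$ cover $I\cap[i-2h,i+2h]$, and the claim follows. □

**Lemma B.2 (measurement).** *Suppose that all runs have length at least $2h+1$, and let $\Lambda\ge1$ be an integer. A program with $O(\Lambda^3n)$ selections preserves every state and appends a number to it. At any given site, this number is $\min(\ell,\Lambda)$ with probability at least $1-2e^{-n}$, where $\ell$ is the length of the run of the site.*

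*Proof.* Call the given state $a$ and append a counter $u=0$. Let $p=1/(2\Lambda)$. Repeat the following $N=32\Lambda^2n$ times: every site increments its counter with probability $p$, and then $\Lambda$ broadcasts are performed.

Put $\theta_\ell=1-(1-p)^\ell$. In a run of length $\ell\le\Lambda$, the final counter has the law $\mathrm{Bin}(N,\theta_\ell)$. In a longer run, fix a subinterval $J$ of length $\Lambda$ containing the site. The minimum counter on $J$ increases in every repetition in which some site of $J$ increments. The final counter therefore dominates a $\mathrm{Bin}(N,\theta_\Lambda)$ variable.

Output the $\ell'\le\Lambda$ for which $\theta_{\ell'}$ is closest to $u/N$. For $\ell<\Lambda$ we have $\theta_{\ell+1}-\theta_\ell=p(1-p)^\ell\ge1/(4\Lambda)$. Hoeffding's inequality bounds the probability of a wrong output by $2\exp(-2N/(8\Lambda)^2)=2e^{-n}$. □

A *test* on $\{0,1\}^b$ prescribes the bits in two positions, which may coincide. We list the tests by their $4b^2$ choices of positions and values. If $u'$ and $u''$ both differ from $u$, some test is passed by $u$ and failed by both $u'$ and $u''$.

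**Lemma B.3 (merging).** *Suppose that $u$ takes values in $\{0,1\}^b$ and all $a$-runs have length at least $w$. There is a list of $64w^2b^2$ selections with these properties.*

1. *It changes neither $a$ nor any site that starts in a run of length at least $w$.*
2. *Every final run contains a site whose state never changed.*
3. *Every final run has length at least $w$.*

*Proof.* Two selections with an order, followed by two with its reverse, produce the closing

$$\mathrm{cl}(z)_i=\min_W\max_{j\in W}z_j,$$

where $W$ ranges over the intervals of length $w$ containing $i$. We need three facts about it.

(i) We have $\mathrm{cl}(z)_i\ge z_i$, with equality if the run of $i$ has length at least $w$. This is immediate.

(ii) If $z_i=z_{i+1}$, then $\mathrm{cl}(z)_i=\mathrm{cl}(z)_{i+1}$. Indeed, an interval containing just one of the two sites can be shifted to contain both without increasing its maximum. So runs never split.

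(iii) If $v=\mathrm{cl}(z)_i>z_i$, then the new run of $i$ contains a site $l$ with $z_l=v$. To see this, let $J\ni i$ be the maximal interval on which $z<v$. Then $|J|<w$, so every interval of length $w$ meeting $J$ contains a site adjacent to $J$. Thus $\mathrm{cl}(z)\ge v$ on $J$. A minimizing interval $W$ for $i$ contains a site $l$ adjacent to $J$, and necessarily $z_l=v$. Since $\mathrm{cl}(z)\le v$ on $W$, the closing equals $v$ at all sites from $i$ to $l$.

We use $8b^2$ orders. States are compared first by $a$, in a fixed order or its reverse. Ties are broken by placing the strings that pass a given test below those that fail it, and remaining ties by a fixed order. A *pass* performs the closing for each of these orders. The program consists of $2w^2$ passes.

The first component of a closing is the closing of the first component, so property 1 follows from (i). By (ii) and (iii), every run after a closing contains a former run that did not change. Property 2 follows by induction.

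For property 3, note that a site changes only when its run is shorter than $w$, and that its run then grows strictly. Each site thus changes at most $w-1$ times. Fix $i$. Since $(2w+1)(w-1)<2w^2$, there is a pass during which no site of $[i-w,i+w]$ changes.

Suppose that the run of $i$ is shorter than $w$ during this pass. It is then a proper subset of its $a$-run, so at most one of its two neighbors has a different value of $a$. One of our orders therefore places it below both neighbors. The corresponding closing changes site $i$, a contradiction. By (ii), the run of $i$ has length at least $w$ from then on. □

Let $L=128hw^2n^2+1$. All measurements will use $\Lambda=L+2h$. We call a measurement *exact* if it is correct at every site.

**Lemma B.4 (exchange).** *Suppose that all runs have lengths in $[w,L]$. Suppose also that states have $b$ bits and include a name in $\{0,1\}^n$, and that any three consecutive runs have distinct names. With $O(n^2b)$ selections and exact measurements, every site can append to its state the length of its run and the unordered pair of states of the two adjacent runs.*

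*Proof.* First, every run measures its length $\ell$.

A *probe* works as follows. Each run has a level in $\{0,1,2\}$, computed from its state, and states are ordered by level and then by name. We select, measure, and select again with the order of (level, name) reversed.

When all runs have length at least $2h+1$, a selection moves each boundary $h$ sites into the lower of its two runs. After the first selection, a run with $g$ higher neighbors has length $\ell+2h(1-g)$, which lies in $[2h+1,\Lambda]$. The measurement thus reveals $g$, and the second selection restores every boundary.

Now consider each test on names in turn, and call the runs that pass it *senders*. In $b+2$ consecutive probes, each sender transmits the bits $0,1$ followed by its original state. It uses level $0$ for the bit $0$ and level $2$ for the bit $1$. All other runs use level $1$.

For a run that is not a sender, $g$ is the number of adjacent senders transmitting $1$, plus a number that is constant over these probes. The first two probes reveal this constant and the number of adjacent senders. If there is exactly one, the remaining probes reveal its state.

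Given a run and one of its neighbors, some test makes that neighbor the only sender among the run and its two neighbors. So both adjacent states are received. The records of the probes are then erased. □

### B.2. One step of the automaton

A state in the *standard alphabet* $\Sigma$ consists of a name in $\{0,1\}^n$ and a table. The table holds at most two words over $\Gamma$, each of length at most $L$, filed under distinct names. Such a state has $O(n^2)$ bits. The intended meaning is that the word filed under the name of a neighbor lists the symbols of the run in the direction of that neighbor.

We define a decoding of *every* $z\in\Sigma^{\mathbb Z}$. Fix a default symbol $*\in\Gamma$. Let $\bar z$ be the result of Lemma B.3, applied with $a$ constant and $u$ the whole state, and let $I$ be a run of $\bar z$. Suppose that $|I|\le L$ and that the table of $I$ holds a word of length $|I|$ under the name of its right neighbor. Then $Dz$ on $I$ is that word, written from left to right. Otherwise $Dz=*$ on $I$. The decoding $D^-z$ is defined in the same way with left and right interchanged.

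Call $z$ *regular* if

- all runs have lengths in $[w,L]$;
- any three consecutive runs have distinct names;
- every run holds a word of its own length under the name of each neighbor.

For regular $z$ we have $\bar z=z$. Every pair of elements of $\Gamma^{\mathbb Z}$ equals $(Dz,D^-z)$ for some regular $z$: take runs of length $w$ and use three names cyclically.

Fix a rule $F$. We also write $F$ for its action on $\Gamma^{\mathbb Z}$, and $F^-$ for its mirror image. One *round* is the program of Table 2.

**Table 2.** One round of the simulation

| Stage | Operation |
|---|---|
| 1 | Merge, obtaining $\bar z$. |
| 2 | Measure, and mark the runs longer than $L$. Call the resulting state $a$. |
| 3 | Append independent uniform strings $u_i\in\{0,1\}^n$ and merge the pairs $(a,u)$. |
| 4 | Put $a'=(a,u)$ at marked sites and $a'=a$ elsewhere. Broadcast $u$ within the $a'$-runs $L$ times. The result is the *new name*. |
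| 5 | Exchange, using the new names. Under the new name of each neighbor, file the word previously held under its old name. Use $*\cdots*$, of the length of the run, if the run is marked or that word is missing or has the wrong length. Keep only the new name and the new table. |
| 6 | Exchange again. For each neighbor $N$, with $P$ the other one, let $v$ be the word filed under $N$. Let $v^-$ be the last letter of the word that $P$ files under this run. Let $v^+$ be the first letter of the word that $N$ files under its other key. Replace $v$ by the result of applying $F$ to the consecutive triples of $v^-vv^+$. |

A round uses $O(n^4)$ measurements, each with $O(n^7)$ selections. Its total number of selections is thus $\tau=O(n^{11})$, and does not depend on $F$. The decodings at $i$ depend only on the sites within distance $h\tau+L$. Set

$$R_0=h\tau+2L,\qquad R=R_0+h\tau.$$

Say that a round with input $z$ *succeeds at $i$* if its output coincides on $[i-R_0,i+R_0]$ with some regular $z^*$ such that

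$$Dz^*=F(Dz),\qquad D^-z^*=F^-(D^-z). \tag{B.1}$$

**Lemma B.5.** *For large $n$, every $z\in\Sigma^{\mathbb Z}$ and every $i$, the round succeeds at $i$ with probability at least $1-n^{O(1)}2^{-n}$.*

*Proof.* Consider first an ideal execution, in which all measurements are exact and the strings drawn in Stage 3 are distinct at any two sites at distance at most $3L$.

After Stage 1 all runs have length at least $w$, so Lemma B.3 applies in Stage 3. After Stage 3, each state is a copy of one drawn within distance $64hw^2n^2=(L-1)/2$. The sources of two adjacent sites of a run are at distance at most $L$ and carry the same string, so they coincide. A run therefore has a single source, and its length lies in $[w,L]$. By property 2 of Lemma B.3, its string was drawn at one of its own sites.

The $a'$-runs are the unmarked runs of $\bar z$ and the pieces into which the marked runs have just been divided. Their lengths lie in $[w,L]$. After Stage 4, each has a single new name, drawn at one of its own sites. Three consecutive runs span at most $3L$ sites, so their new names are distinct.

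Lemma B.4 therefore applies. By the definition of the decodings, Stage 5 produces a regular configuration whose decodings are $Dz$ and $D^-z$. In Stage 6, when $N$ is the right neighbor, $v^-$ and $v^+$ are the values of $Dz$ just to the left and just to the right of the run. The mirror statement holds for $D^-z$ when $N$ is the left neighbor. The ideal output is thus regular and satisfies (B.1).

We now compare the actual execution with an ideal one. The output on $[i-R_0,i+R_0]$ depends only on the input and the random choices in $V=[i-R,i+R]$. The strings drawn in $V$ are all distinct except with probability at most $|V|^22^{-n}$. Condition on such strings. Replace the strings outside $V$, one at a time, so that distinctness at distance at most $3L$ holds everywhere. This is possible because $2^n>6L$, and it determines an ideal execution.

For each measurement, apply the program of Lemma B.2 to the ideal input, using the actual random choices. The probability that any of these outputs is wrong at some site of $V$ is $O(n^4|V|e^{-n})$. Suppose that none is wrong. By induction over the instructions, treating each measurement as a unit, the two executions then agree on $[i-R+hk,\,i+R-hk]$ after $k$ selections. Taking $k=\tau$ proves the lemma. □

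### B.3. Realization as a particle filter

Concatenate the rounds for $F_1,F_2,\dots$. Taking the maximum over the window $\{j-h,\dots,j\}$ twice in succession performs one selection instruction and shifts the configuration by $h$. We therefore allot two time steps to each selection. The first uses the identity kernel, and the second uses the composition of the mutations that follow the selection. A round lasts $2\tau$ time steps and shifts the indices by $h\tau$.

This gives alphabets $\Sigma_t$, orders $\prec_t$ and kernels $P_t$ from $\Sigma_t$ to $\Sigma_{t+1}$. They have period $T$, equal to $2\tau$ times the period of the rules.

Let $\kappa=2^{-n}$. By (A3) we can choose costs $c_t:\Sigma_t\to[0,\infty)$ such that

$$\mu(c_t(u))\le\kappa\,\mu(c_t(v))\quad\text{whenever }u\prec_tv.$$

Let $\tilde P_t=(1-\kappa)P_t+\kappa U_{t+1}$, where $U_{t+1}$ is the uniform law on $\Sigma_{t+1}$. To obtain a single propagation matrix, give each particle one register $x[t]$ for every $t$ modulo $T$:

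$$\mathcal X=\prod_{t=0}^{T-1}\Sigma_t,\qquad K(x,x')=\prod_{t=0}^{T-1}\tilde P_t\big(x[t],x'[t+1]\big),\qquad\triangle C(x,y)=c_y(x[y]). \tag{B.2}$$

With $y_t=t\bmod T$, this is a finite periodic model.

Call register $t\bmod T$ *active* at time $t$. Given the whole past, the active registers at time $t+1$ are independent. Each is obtained by selecting an active register in its window with weights $\mu\circ c_t$ and applying $\tilde P_t$. Its law is within total variation distance $(r-1)\kappa+\kappa=r\kappa$ of the result of taking the $\prec_t$-maximum and applying $P_t$.

Let $z^s_i$ be the active register of particle $i+h\tau s$ at time $2\tau s$. The restriction of $z^s$ to $[i-R_0,i+R_0]$ depends on at most $2\tau(2R+1)$ updates of round $s$. Couple these updates with those of the program and apply Lemma B.5. For large $n$ we obtain

$$\mathbb P\big(\text{round }s\text{ does not succeed at }i\ \big|\ \text{particles up to time }2\tau(s-1)\big)\le2^{-n/2}. \tag{B.3}$$

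Define $\sigma_s=Dz^s$. Parts (a) and (b) of the theorem hold by construction. An error at $(i,s)$ implies the event in (B.3). Given the past, the error depends only on the random choices of round $s$ within distance $R$ of $i$, in the moving frame. Errors at sites more than $2R$ apart are thus conditionally independent, and (3) follows. The same argument proves (3) for $\sigma_s^-=D^-z^s$ and the mirrored rules. □

## Appendix C. Proof of Theorem 3

Errors in Theorem 2 may come in bursts of width comparable to $R$, so (3) does not directly give (4). We spread each burst over $R$ separate copies of Gács's automaton. This is the interleaving device of coding theory.

**Step 1: the rules.** Take $\Gamma=S^3$, and call the three components left, middle and right. Choose $n$ so large that $\delta=2^{-n/2}$ satisfies

$$6R^2\delta\le\varepsilon_0^5,\qquad\delta\le1/240.$$

This is possible because $R=O(n^{11})$ does not depend on the rules. Apply Theorem 2 to the following sequence, which has period $R+1$.

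- $F_1$ copies the middle components of sites $i-1$ and $i+1$ into the left and right components of site $i$.
- Each of $F_2,\dots,F_R$ copies the left component from $i-1$ and the right component from $i+1$.
- $F_{R+1}$ replaces the middle component by $\mathrm{Tr}$ applied to the three components of the site.

In the absence of errors, one period applies $\mathrm{Tr}$ to the middle components at $i-R$, $i$ and $i+R$. The model has period $T=2\tau(R+1)$.

For $b\in\{0,1\}$, choose a regular $z^0$ such that $\sigma_0(i)$ has middle component $\xi^b(\lfloor i/R\rfloor)$ and $\sigma_0^-(i)=\sigma_0(-i)$. Fill the inactive registers arbitrarily. This defines two initial configurations on $\mathbb Z$. Their restrictions to $i\ge1$ are the two sequences of the theorem.

**Step 2: verification of (4).** Fix $e\in\{0,\dots,R-1\}$, and let $\eta_m(j)$ be the middle component of $\sigma_{m(R+1)}(jR+e)$. Then $\eta_0=\xi^b$.

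If $\eta_m(j)$ violates the rule $\mathrm{Tr}$, there is an error at some $(i,s)$ with $|i-jR-e|\le R$ and $s$ in the $m$th period. These pairs form a box with $(2R+1)(R+1)\le6R^2$ points.

Given a finite set $B$, choose $B'\subset B$ within one residue class modulo $5$, with $|B'|\ge|B|/5$. The boxes of distinct points of $B'$ are at least $3R$ apart. Choose one point in each box and apply (3) round by round. Conditionally on the particles up to time $(m-1)T$, all the chosen points are errors with probability at most $\delta^{|B'|}$. Summing over the choices gives the bound $(6R^2\delta)^{|B'|}\le\varepsilon_0^{|B|}$, which proves (4).

Gács's theorem thus applies for every $e$, and by reflection it also applies to $\sigma^-$. Fix $t=mT$ and $s=m(R+1)$. Let $\chi(i)$ be the average of the bits of the middle components of $\sigma_s(i)$ and $\sigma_s^-(i)$. Then

$$\mathbb E^1\chi(i)-\mathbb E^0\chi(i)>\frac13\quad\text{for all }i. \tag{C.1}$$

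**Step 3: a function of one particle.** At time $t$ the active register is $x[0]$. Let $f(x)$ be the proportion of letters in the table of $x[0]$ whose middle component has bit $1$. Set $f(x)=0$ if the table has no letters. We also write $f(z_i^s)$ for this quantity.

Call a run $I$ of $z^s$ *good* if $|I|\le L$ and $\sum_{i\in I}f(z_i^s)=\sum_{i\in I}\chi(i)$. If round $s$ succeeds at $i$, the run of $i$ is good, because its two words are exactly $\sigma_s$ and $\sigma_s^-$ on that run. For $s=0$ every run is good. By (B.3), each site lies in a good run with probability at least $1-\delta$.

Good runs contained in an interval $J$ contribute zero to $\sum_{i\in J}(f(z_i^s)-\chi(i))$, and at most two good runs cross the ends of $J$. Hence

$$\mathbb E^b\Big|\sum_{i\in J}\big(f(z_i^s)-\chi(i)\big)\Big|\le2L+\delta|J|. \tag{C.2}$$

**Step 4: the ring.** The particles with indices $ht+1,\dots,M$ have the same law at time $t$ on the ring as on $\mathbb Z$, since they involve only the indices $1,\dots,M$. If $t\le M/(20r)$, then $ht\le M/20$. By (C.1) and (C.2),

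$$\mathbb E^1[\pi_t^M(f)]-\mathbb E^0[\pi_t^M(f)]\ge\frac{19}{20}\cdot\frac13-\frac1{20}-2\delta-\frac{4L}M\ge\frac14$$

whenever $M\ge480L$. This is (5). Part (a) follows because $0\le\pi_t^M(f)\le1$ and $\beta_M$ is nonincreasing.

For part (b), suppose that uniform limits $(u_t^0)$ and $(u_t^1)$ both exist. By (5), $u_t^1-u_t^0\ge1/4$ at every multiple of $T$. Fix $M$ so large that both uniform errors are below $1/16$. The left side of (5) then exceeds $1/8$ at every multiple of $T$. But it is at most $\beta_M(t)$, which tends to zero as $t\to\infty$. This contradiction proves (b). □
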